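# Extermination or reintroduction at any cost in harvested stochastic ecosystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the harvesting-seeding model of Hening, Tran, Phan and Yin with constant prices, and ask what happens to one species when it becomes expensive to seed. This species lowers its own growth rate and those of all the others linearly in its density, as a competitor or a predator does. The other species, called residents, may be arbitrarily many and may interact nonlinearly. We assume that the noise is nondegenerate, that the residents are worth establishing on their own, and that they are kept below a fixed cap. The cap is unnecessary for competitive Lotka–Volterra systems.

We prove that the species has a critical market price in $[0,\infty]$. Above this price, reintroduction pays in some state of the ecosystem, however high the seeding cost. Below it, once seeding is expensive enough, every optimal strategy harvests the species to extinction in finite time with probability one. No concavity or smoothness of the value function is needed.

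With one logistic resident and no seeding of the species, we obtain a zero-one law: above the critical price the species is almost surely never exterminated. We also compute the critical price in this setting for a strongly self-limited competitor whose expected density, when rare, grows faster than the discount rate.

## 1. Introduction

A species that lives among harvested stocks can be sold, but it also eats or crowds out other species that can be sold. A manager who maximizes discounted income may therefore remove it altogether. If individuals can be bought and released, removal is reversible, and the fate of the species depends on what a release costs.

Hening, Tran, Phan and Yin [HTPY] added such releases, called *seeding*, to the multi-species harvesting problem of Lungu and Øksendal [LØ]. They characterized the value function as a viscosity solution and approximated it by Markov chains; see also [HT]. In some of their computations a species is never seeded, because seeding is expensive or because its competitor is more valuable.

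This suggests two questions. Is there always a cost above which a species is no longer seeded? If there is, what does the manager do with the individuals that remain? One might expect three kinds of species: those that are exterminated, those that are maintained but are not worth replacing at a high cost, and those that are worth replacing at any cost. In our model *the second kind does not occur*, except possibly at one value of the market price.

Optimal extinction has mostly been studied for a single stock. Clark [Cl] related it to the comparison between the discount rate and the growth rate at low density, and this was refined in [Cr, OR, MR]. For one logistic diffusion our alternative can be read off the explicit solution of Alvarez and Shepp [AS]: either the stock is depleted at once, or the value function has infinite slope at zero. Hening [H] found that driving one of two interacting species extinct can be optimal among constant proportional harvests with a long-run average objective. In the analogous dividend problem, Løkka and Zervos [LZ] showed that a firm is either always rescued or never rescued, depending on the cost of capital. We know of no earlier result that links extinction to the cost of seeding for interacting species, where the optimal strategies themselves are unknown.

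Under Assumption 2.1 below, we establish the following.

1. For any number of residents, a critical market price separates reintroduction at any cost from almost sure extermination when seeding is expensive (Theorem 2.3).
2. The critical price is infinite if a first-moment invasion rate is below the discount rate, and finite if this rate is above it (Proposition 2.5).
3. With one logistic resident, a species that cannot be seeded is exterminated with probability one below the critical price and with probability zero above it (Theorem 2.6).
4. For a competitor of a logistic resident whose first-moment invasion rate exceeds the discount rate, a linear ODE gives an upper bound on the critical price. The bound is exact under strong self-limitation (Theorem 2.7).

Section 2 contains the model and the results. Section 3 gives examples, one of which corrects a numerical observation of [HTPY]. The proofs are in the appendices.

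## 2. Model and Results

Species $0$ is the *focal species*, with density $N=X^0$. The *residents* have densities $X=(X^1,\dots,X^d)$, where $d\ge1$. The dynamics are
$$dX^i_t=X^i_t\big[(F_i(X_t)-a_iN_t)\,dt+dB^i_t\big]-dY^i_t+dZ^i_t,\qquad i=0,\dots,d,\tag{2.1}$$
with $(X_{0-},N_{0-})=(x,z)$. Here $B$ is a Brownian motion with covariance matrix $\Sigma$, and $Y^i,Z^i$ are the cumulative amounts harvested and seeded. As in the truncated problem of [HTPY, Section 2.1], the residents must stay in $Q=[0,U]^d$, where $U$ is fixed but arbitrary.

Species $i$ sells at price $f_i>0$ and is seeded at cost $g_i>f_i$. The residents' prices and costs are fixed and finite. We vary $p=f_0$ and $g=g_0\in(p,\infty]$, where $g=\infty$ means that $Z^0\equiv0$. Given $\delta>0$, the discounted income up to time $t$ is
$$I_t=\sum_{i=0}^d\int_{[0,t]}e^{-\delta s}\,(f_i\,dY^i_s-g_i\,dZ^i_s).$$

**Strategies.** A strategy consists of a filtered probability space satisfying the usual conditions, a Brownian motion $B$ for this filtration, and adapted right-continuous processes solving (2.1). We require that $Y^i,Z^i$ are nondecreasing and vanish at $0-$, that $X_t\in Q$ and $N_t\ge0$, and that $\mathbb E\int e^{-\delta t}dZ^i_t<\infty$. The payoff is $J=\mathbb E I_\infty$, and its supremum is $V_{p,g}(x,z)$. Because the filtration may be larger than that of $B$, the supremum is attained (Lemma A.1).

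We write
$$W_p=V_{p,\infty},\qquad v(x)=W_p(x,0),\qquad D_p(x,z)=W_p(x,z)-v(x).$$
Thus $v$ is the value of the residents alone, and $D_p$ is the value added by a population that cannot be replaced. Let $\tau=\inf\{t\ge0:N_t=0\}$. If $z>0$, only harvesting can make $\tau$ finite.

**Assumption 2.1.** The following hold throughout.

(a) The functions $F_i$ are Lipschitz on $Q$, and $\Sigma$ is positive definite.

(b) $a_i>0$ for $i=0,\dots,d$.

(c) $v(0)>0$.

**Remark 2.2.** The function $F_0$ is arbitrary, so the focal species may be a competitor or a predator. Part (c) holds if $F_k(0)>\delta$ for some resident $k$: seed a small amount of it and harvest after a long time. For competitive Lotka–Volterra systems a large cap is never binding, so our results also hold without it (Remark A.3).

Define the largest price that one would pay per unit for a founding population, and the *critical price*, by
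$$G(p)=\sup_{x\in Q,\ z>0}\frac{D_p(x,z)}{z},\qquad p^*=\inf\{p>0:G(p)=\infty\}\in[0,\infty].$$

**Theorem 2.3.** *Let Assumption 2.1 hold.*

*(a) If $p>p^*$, then for every finite $g$ there is $x\in Q$ with $V_{p,g}(x,0)>v(x)$. Every optimal strategy from $(x,0)$ therefore seeds the focal species with positive probability.*

*(b) If $p<p^*$, there are finite constants $\bar g,C,\kappa>0$ with the following property. For every $g\in(\bar g,\infty]$ and every initial state, every optimal strategy satisfies $Z^0\equiv0$ and*
$$\mathbb P(\tau>t)\le Ce^{-\kappa t},\qquad t\ge0.$$

Part (a) is immediate, since $G$ is nondecreasing and $V_{p,g}(x,0)\ge W_p(x,z)-gz$. The substance is in (b). Suppose that a single optimal strategy, from a single initial state, keeps an irreplaceable population forever with positive probability. Then (b) shows that at every higher market price the species is worth reintroducing at any cost.

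**Remark 2.4.** The proof of (b) absorbs the effect of the focal species into a change of measure, as in the martingale approach to control of Davis and Varaiya [DV]. This yields a marginal cost of keeping the species without differentiating $W_p$. We then show that, to first order, any harvest which leaves survivors can be postponed at no loss. If a rare population were almost never exterminated, postponement would produce very large yields balanced by very large costs. A slight increase in price would then make $G$ infinite.

To locate $p^*$, introduce the growth factor of the focal species and its discounted version,
$$M_t=\exp\Big(\int_0^t\big(F_0(X_s)-a_0N_s-\tfrac12\Sigma_{00}\big)ds+B^0_t\Big),\qquad m_t=e^{-\delta t}M_t.$$
Set
$$\Lambda=\limsup_{T\to\infty}\frac1T\log\sup\mathbb E M_T,\qquad \bar c=U\sum_{i=1}^da_ig_i,$$
where the supremum is over all $x\in Q$ and all optimal strategies for $v(x)$, so that $N\equiv0$. The number $\Lambda$ is a moment Lyapunov exponent in the sense of [A]. It measures the growth of $\mathbb EM_T$, whereas the invasion rates of coexistence theory [HN] measure that of $\log M_T$.

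**Proposition 2.5.** *If $\Lambda<\delta$, then $p^*=\infty$. If $\Lambda>\delta$, then $p^*\le\bar c/(\Lambda-\delta)$.*

### 2.1. One logistic resident

Suppose now that
$$d=1,\qquad F_1(x)=r-bx,\qquad r>\delta,\quad b>0,\quad U\ge r/b,\tag{2.2}$$
and write $\sigma^2=\Sigma_{11}$. On its own, the resident is optimally reflected in an interval $[\alpha,\beta]$ with $0<\alpha<\beta<(r-\delta)/b$ (Lemma D.1).

**Theorem 2.6.** *Let Assumption 2.1 and (2.2) hold. Then $p^*>0$. For every $x\in Q$ and $z>0$, every optimal strategy for $W_p(x,z)$ satisfies*
$$\mathbb P(\tau<\infty)=\begin{cases}1&\text{if }p<p^*,\\0&\text{if }p>p^*.\end{cases}$$
*If $p>p^*$, then $V_{p,g}(x,0)>v(x)$ for every $x\in Q$ and every finite $g$.*

On $[\alpha,\beta]$ define
$$\mathcal A\phi=\tfrac12\sigma^2x^2\phi''+x(r+\Sigma_{01}-bx)\phi'+(F_0(x)-\delta)\phi,$$
$$\varrho(x)=x^{2(r+\Sigma_{01})/\sigma^2-2}e^{-2bx/\sigma^2},\qquad c_\circ(x)=a_1xv'(x).$$
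Let $\varphi$ solve $\mathcal A\varphi=0$ with $\varphi(\alpha)=1$ and $\varphi'(\alpha)=0$. Let $\xi$ be its first zero in $(\alpha,\beta]$, or $\xi=\beta$ if it has none.

**Theorem 2.7.** *Let Assumption 2.1 and (2.2) hold. Then $\Lambda-\delta$ is the principal Neumann eigenvalue of $\mathcal A$. If $F_0$ is nonincreasing and $\Lambda>\delta$, then*
$$p^*\le p_\circ:=\frac{\int_\alpha^\xi c_\circ\,\varphi\,\varrho\,dx}{\int_\alpha^\xi(F_0-\delta)\,\varphi\,\varrho\,dx}\in(0,\infty).\tag{2.3}$$
*The number $p_\circ$ does not depend on $a_0$, and $p^*=p_\circ$ for all sufficiently large $a_0$. Inequality (D.3) is an explicit sufficient condition.*

Formula (2.3) is the damage done to the resident per unit of yield, when a rare competitor is harvested just enough for its expected density to grow at rate $\delta$.

We do not determine the fate of the species at $p=p^*$. We prove that it escapes extermination for $p>p^*$ only under (2.2).

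## 3. Examples

**Example 3.1 (Two competitors).** Take the competitive system of [HTPY, Section 3.2], with their species 1 as the focal species. In our notation,
$$F_0=3-x,\quad F_1=2-2x,\quad a_0=2,\quad a_1=1,\quad \Sigma_{00}=\Sigma_{11}=9,$$
and $\delta=0.05$, $p=1$, $f_1=2$, $g=g_1=4$. Their computation suggests that the focal species is never seeded.

By Lemma D.1, $\beta<0.975$ and $c_\circ\le a_1f_1\beta<1.95$ on $[\alpha,\beta]$. On this interval $F_0-\delta>1.975$. Hence $\Lambda>\delta$, and (2.3) gives
$$p^*\le\frac{1.95}{1.975}<1=p.$$
By Theorem 2.6, seeding this species is strictly profitable from every resident density, at cost $4$ and at every other finite cost. The parts of the proofs used here need only $\Sigma_{11}>0$, so the conclusion also holds when one Brownian motion drives both species.

Without seeding, $N_t\to0$ almost surely in this example, because $F_0\le3<\Sigma_{00}/2$. Escaping extermination by the manager is therefore different from persisting.

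**Example 3.2 (Extermination at every price).** Assume (2.2) and let $F_0(x)=r_0-\gamma x$, where $\gamma\alpha>r_0-\delta>0$. Then $\Lambda\le F_0(\alpha)<\delta$, so $p^*=\infty$.

In isolation the focal species grows faster than the discount rate and would never be depleted. The manager is also free to remove its competitor. Nevertheless, if the species cannot be seeded, every optimal strategy exterminates it almost surely, however high its market price.

## Appendix A. Properties of Optimal Strategies

The positive constants $C,\kappa$ may change from line to line. They do not depend on the initial state or the strategy. Constants $C_T$ may also depend on a horizon $T$. Let $\bar F=\max_{i,x}|F_i(x)|$, and let $I^{\rm res}$ be the part of $I$ that comes from the residents.

For every strategy,
$$N_t=M_t\Big(z+\int_{[0,t]}\frac{dZ^0_s-dY^0_s}{M_s}\Big),\qquad \frac{M_t}{M_s}\le e^{\bar F(t-s)+B^0_t-B^0_s}\quad(s\le t).\tag{A.1}$$
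In particular $\mathbb E\sup_{t\le T}M_t^2\le C_T$.

Put $x_0=z$ and $h(x,z)=\sum_{i=0}^df_ix_i(F_i(x)-a_iz-\delta)$. This function is bounded above. The drift of $N$ is at most $C-N$, so $e^{-\delta t}\mathbb EN_t\to0$, and Itô's formula gives
$$J=\sum_{i=0}^df_ix_i+\mathbb E\int_0^\infty e^{-\delta t}\Big(h(X_t,N_t)\,dt-\sum_{i=0}^d(g_i-f_i)\,dZ^i_t\Big).\tag{A.2}$$
Since one may begin by harvesting everything,
$$v(0)\le V_{p,g}(x,z)-\sum_{i=0}^df_ix_i\le\frac{\sup h}{\delta}.\tag{A.3}$$
Initial jumps also show that $V_{p,g}$ is Lipschitz in $x$ and nondecreasing in $z$, and that $D_p(x,z)\ge pz$.

**Dynamic programming.** We use the principle in its usual form, which follows from the stability of strategies under conditioning and concatenation; see [HS]. For every strategy and every bounded stopping time $\theta$,
$$\mathbb E\big[I_\theta+e^{-\delta\theta}V_{p,g}(X_\theta,N_\theta)\big]\le V_{p,g}(x,z).\tag{A.4}$$
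For an optimal strategy equality holds, and the continuation after $\theta$, conditioned on the past, is almost surely optimal.

**Compensation.** If the focal path $N$ is replaced by $N'$, resident $i$ can be held on its old path. It suffices to add harvesting at rate $a_iX^i(N-N')^+$ and seeding at rate $a_iX^i(N'-N)^+$. The residents' income then falls by at most $\bar c(N'-N)^+$ per unit time. Taking $N'=0$ gives, for every strategy,
$$\mathbb E\big[I^{\rm res}_\theta+e^{-\delta\theta}v(X_\theta)\big]\le v(x).\tag{A.5}$$

**Lemma A.1.** *Fix $p,g$. Consider strategies from $(x_n,z_n)\to(x,z)$ whose payoffs $J_n$ are bounded below. A subsequence can be realized on one probability space so that, almost surely, the Brownian motions converge locally uniformly and the densities converge for almost every $t$. The limit is a strategy from $(x,z)$ with payoff at least $\liminf J_n$. In particular, optimal strategies exist.*

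*Proof.* Let $\mathcal E^i_t=\exp((\bar F-\Sigma_{ii}/2)t+B^i_t)$. Any strategy satisfies $X^i=\mathcal E^i(x_i+\zeta^i-\eta^i)$, where
$$\mathcal E^i\,d\zeta^i=dZ^i,\qquad \mathcal E^i\,d\eta^i=dY^i+X^i(\bar F-F_i(X)+a_iN)\,dt.$$
By (A.2), $\mathbb E\int e^{-\delta t}dZ^i$ is bounded along the sequence. Hence $\zeta^i_t$ and $\eta^i_t\le x_i+\zeta^i_t$ are tight for each $t$. The random measures $d\zeta^i,d\eta^i$ on $[0,\infty)$ are therefore tight in the vague topology, jointly with $B$.

Pass to a Skorokhod representation of a convergent subsequence, and define the limiting densities by the same formula. They are limits at almost every time, so by right continuity they satisfy the state constraints. Future increments of $B$ remain independent of the past. By Fatou's lemma, the second identity above defines a nonnegative measure $dY^i$ in the limit. Fatou's lemma in (A.2) gives the bound on the payoff. ∎

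**Lemma A.2.** *There is $U_0$, independent of the prices, such that every optimal strategy has $N_t\le U_0$ for all $t\ge0$.*

*Proof.* Fix a convex $C^2$ function $q_0$ that is constant on $[0,1/2]$ and equals the identity on $[1,\infty)$. Let $q(y)=U_0q_0(y/U_0)$ and $\psi(y)=q(y)/y$. Then $\psi$ is nonincreasing, $\psi\ge1$ and $\psi(U_0)=1$. For large $U_0$,
$$\tfrac12\Sigma_{00}y^2q''+\bar Fyq'-(\delta+a_0y)q<0,\qquad y>0.\tag{A.6}$$
Indeed, $q'=q''=0$ for $y\le U_0/2$, and everywhere the left side is at most $Cy-a_0y^2$ with $C$ independent of $U_0$.

Suppose that $\mathbb P(N_s>U_0)>0$ for some $s$. On this event, harvest down to $U_0$ at time $s$. Keep the same seeding, hold the residents on their paths by compensation, and skip all focal harvests until the new population $\tilde N$ catches up with $N$. Then resume the old strategy.

Let $\tilde Y$ be the skipped harvest and $\Delta=N-\tilde N$. Until $\Delta$ vanishes,
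$$d\Delta=\Delta\big[(F_0(X)-a_0N-a_0\tilde N)\,dt+dB^0\big]-d\tilde Y.$$
Apart from control terms, the ratio $\Delta/\tilde N$ decays at rate $a_0N\ge a_0\tilde N$. By (A.6), the process $e^{-\delta t}\Delta\psi(\tilde N)=e^{-\delta t}(\Delta/\tilde N)q(\tilde N)$ has strictly negative drift while $\Delta>0$. Seeding does not increase it, and skipped harvests decrease it by at least $e^{-\delta t}d\tilde Y$. Hence
$$\mathbb E\Big[\int_{(s,\infty)}e^{-\delta t}d\tilde Y_t\,\Big|\,\mathcal F_s\Big]<e^{-\delta s}\Delta_s.$$
Since $\tilde N\le N$, compensation costs nothing. The new strategy is strictly better, a contradiction. Right continuity completes the proof. ∎

**Remark A.3.** Consider an uncapped competitive Lotka–Volterra system in which every species is self-limited. The growth rates and $h$ are bounded above, and lowering any species never harms another. Both proofs therefore apply, with $\bar F>0$ an upper bound on the growth rates, and the second applies to every species. Thus optimal strategies exist and lie in a fixed box for $t\ge0$. See [HT, Proposition 2.3] for a related statement.

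**Lemma A.4.** *Let $p<p'$ and $G(p')<\infty$. Put $H=G(p')/(p'-p)>1$ and $\bar g=pH$.*

*(a) Every optimal strategy for $W_p(x,z)$ has $\mathbb E\int e^{-\delta t}dY^0_t\le Hz$.*

*(b) $W_p$ is $\bar g$-Lipschitz in $z$.*

*(c) If $g>\bar g$, then $V_{p,g}=W_p$ and every optimal strategy has $Z^0\equiv0$.*

*Proof.* We have $0\le W_{p'}-W_p\le G(p')z$. Using the same strategy at price $p'$ gives (a).

(b) Let $p/p'\le\lambda\le1$. The path $\lambda N$ is attainable with a harvest of at least $\lambda\,dY^0$, so compensation gives $W_p(x,z)\le W_{p/\lambda}(x,\lambda z)$. The value is convex in the price, being a supremum of affine functions. Therefore
$$W_p(x,z)-W_p(x,\lambda z)\le\frac{p/\lambda-p}{p'-p}\,G(p')\lambda z=\bar g(1-\lambda)z.$$
This proves (b) for positive densities. Continuity at $z=0$ follows from $G(p)<\infty$.

(c) Choose $\varepsilon>0$ with $\bar ge^{\bar F\varepsilon}<g$. Given a strategy, split $N=N'+N''$, where
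$$N'_t=M_t\Big(z-\int_{[0,t]}M_s^{-1}dY^0_s\Big)^+.$$
Split $Y^0=Y'+Y''$ accordingly. The path $N'\le N$ is attainable without focal seeding, so compensation and (A.4) give
$$\mathbb E\Big[I^{\rm res}_\varepsilon+p\int_{[0,\varepsilon]}e^{-\delta t}dY'+e^{-\delta\varepsilon}W_p(X_\varepsilon,N'_\varepsilon)\Big]\le W_p(x,z).$$
The part $N''$ starts from zero and grows at per-capita rate at most $\bar F$. Hence
$$\mathbb E\Big[e^{-\delta\varepsilon}N''_\varepsilon+\int_{[0,\varepsilon]}e^{-\delta t}dY''\Big]\le e^{\bar F\varepsilon}\,\mathbb E\int_{[0,\varepsilon]}e^{-\delta t}dZ^0.$$
Combine these inequalities using (b) and $p\le\bar g$, and iterate over successive intervals of length $\varepsilon$. We obtain
$$J\le W_p(x,z)-(g-\bar ge^{\bar F\varepsilon})\,\mathbb E\int e^{-\delta t}dZ^0,$$
which proves (c). ∎

## Appendix B. Extermination Below the Critical Price

Fix $p<p'<p^*$, and let $H,\bar g$ be as in Lemma A.4. By part (c) of that lemma, it suffices to consider an optimal strategy for $W_p(x,z)$ with $z>0$.

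A *survival process* is an adapted, right-continuous, nonincreasing process $K'$ with values in $[0,1]$ and $K'_{0-}=1$. By (A.1), the optimal strategy has $N=zMK$ and $dY^0=-zM\,dK$ for some survival process $K$.

For a bounded progressive process $\nu$ and a horizon $S$, let $\mathbb P^\nu$ be the Girsanov transform of $\mathbb P$ under which $B$ has drift $\nu$ on $[0,S]$. Write $a=(a_0,\dots,a_d)$.

**Lemma B.1.** *There is a progressive process $c$, with $\kappa\sum_{i=0}^dX^i\le c\le C$, that has the following property. Let $K'$ be a survival process with $MK'$ bounded, let $\tilde p\ge p$, and put $\nu=-zM(K'-K)a$. Then, for every $S<\infty$,*
$$\frac{W_{\tilde p}(x,z)-W_p(x,z)}{z}\ge\mathbb E^\nu\Xi,\tag{B.1}$$
*where*
$$\Xi=\int_{[0,S]}m_t\big(p\,dK_t-\tilde p\,dK'_t-c_t(K'_t-K_t)\,dt\big)-\bar g\,m_S|K'_S-K_S|.$$

*Proof.* The process $\mathcal M_t=I_t+e^{-\delta t}W_p(X_t,N_t)$ is a martingale with mean $W_p(x,z)$. By the Kunita–Watanabe inequality, $d\langle\mathcal M,B\rangle_t=e^{-\delta t}\Sigma\pi_t\,dt$ for a progressive process $\pi=(\pi^0,\dots,\pi^d)$. For any bounded $\nu$, Girsanov's theorem gives
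$$\mathbb E^\nu\mathcal M_\theta=W_p(x,z)+\mathbb E^\nu\int_0^\theta e^{-\delta t}\nu_t\cdot\pi_t\,dt\tag{B.2}$$
for $\theta=S\wedge\theta_n$, where $(\theta_n)$ is a localizing sequence. We choose it so that $Z_\theta$ is bounded, which is possible because the jumps of an optimal $Z^i$ are at most $U$.

Under $\mathbb P^\nu$, the same paths $(X,N)$ solve (2.1) with additional seeding at rate $(\nu^i)^+X^i$ and additional harvesting at rate $(\nu^i)^-X^i$. Take $g_0=\bar g+1$, so that $V_{p,g_0}=W_p$. Then (A.4) and (B.2) imply
$$\mathbb E^\nu\int_0^\theta e^{-\delta t}\sum_{i=0}^d\Big[(\nu^i)^+(\pi^i-g_iX^i)+(\nu^i)^-(f_iX^i-\pi^i)\Big]dt\le0.$$
The choice $\nu^i=1_{\{\pi^i>g_iX^i\}}-1_{\{\pi^i<f_iX^i\}}$ shows that $f_iX^i\le\pi^i\le g_iX^i$ almost everywhere. Set $c=a\cdot\pi$, modified on a null set. Its bounds follow from Assumption 2.1(b) and Lemma A.2.

Now let $N'=zMK'$ and $\nu=-(N'-N)a$. Under $\mathbb P^\nu$, the pair $(X,N')$ solves (2.1) on $[0,S]$ with unchanged resident controls and with focal harvest $-zM\,dK'$. Its growth factor is still $M$.

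Apply (A.4) at price $\tilde p$ to this strategy. Use (B.2), the identity $\nu\cdot\pi=-c(N'-N)$, and the bound
$$W_{\tilde p}(X,N')\ge W_p(X,N)-\bar g|N'-N|.$$
This gives (B.1) with $\theta$ in place of $S$. All terms are dominated by a multiple of $\sup_{t\le S}M_t$, so we may let $n\to\infty$. ∎

Define the yield and the cost of a survival process by
$$\mathcal Y(K')=-\mathbb E\int_{[0,\infty)}m_t\,dK'_t,\qquad \mathcal C(K')=\mathbb E\int_0^\infty c_tm_tK'_t\,dt,$$
and let $\ell=p\mathcal Y-\mathcal C$.

Apply (B.1) with $\tilde p=p$ to $K+\eta(K'-K)$, and divide by $\eta$. As $\eta\downarrow0$, the Girsanov densities tend to $1$ in $L^2$. Letting then $S\to\infty$, we obtain the first-order condition
$$\ell(K')\le\ell(K)\qquad\text{whenever }MK'\text{ is bounded}.\tag{B.3}$$
Taking $K'\equiv0$ gives $\ell(K)\ge p$. Since $\mathcal Y(K)\le H$ by Lemma A.4(a), it follows that $\mathcal C(K)\le pH$.

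**Lemma B.2.** *There is a constant $L$ such that, for all $s\ge0$,*
$$\mathbb E\Big[\int_s^{s+L}c_tm_t\,dt\,\Big|\,\mathcal F_s\Big]\ge\kappa m_s.\tag{B.4}$$
*Moreover, $\mathbb E\int_0^\infty m_tK_t\,dt\le C$.*

*Proof.* Write $\mathbb E_s$ for the conditional expectation. We have $h(X,N)\le Cc$. Applying (A.2) and (A.3) to the continuation after $s$ gives
$$v(0)\le C\,\mathbb E_s\int_s^\infty e^{-\delta(t-s)}c_t\,dt.$$
Since $v(0)>0$ and $c$ is bounded, $\mathbb E_s\int_s^{s+L}c_t\,dt\ge\kappa$ for a fixed large $L$. Since $N\le U_0$, also $\mathbb E_s\int_s^{s+L}c_t(m_s/m_t)\,dt\le C$. The Cauchy–Schwarz inequality now gives (B.4).

Multiply (B.4) by $K_s$, and write $K_s=K_t-\int_{(s,t]}dK$ inside the integral. By Fubini's theorem and (A.1),
$$\kappa\,\mathbb E[m_sK_s]\le\mathbb E\int_s^{s+L}c_tm_tK_t\,dt-C\,\mathbb E\int_{(s,s+L]}m_t\,dK_t.$$
The integral of the right side over $s\ge0$ is at most $L(\mathcal C(K)+C\mathcal Y(K))$, which is bounded. ∎

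The next lemma is the postponement argument of Remark 2.4.

**Lemma B.3.** *For every $T\ge0$,*
$$1\le C_T\,\mathbb P(\tau\le T)^{1/2}+H\,\mathbb Em_T,\tag{B.5}$$
$$\mathbb E\int_0^{T\wedge\tau}c_tm_t\,dt\le C_0+C_T\sqrt z,\tag{B.6}$$
*where $C_0$ does not depend on $T$, the initial state or the optimal strategy.*

*Proof.* For $R\ge1$ define, with the convention $0/0=0$,
$$K^R_t=\min(1,RK_t)\quad(t\le T),\qquad K^R_t=K^R_T\,\frac{K_t}{K_T}\quad(t>T).$$
Then $K\le K^R\le RK$ and $-dK^R\le-R\,dK$. It follows that $K-(K^R-K)/R$ is a survival process bounded by $K$. Apply (B.3) to it. Since $\ell$ is affine,
$$p\mathcal Y(K^R)-\mathcal C(K^R)=\ell(K^R)\ge\ell(K)\ge p.\tag{B.7}$$

After time $T$, the process $K^R$ is an $\mathcal F_T$-measurable multiple of $K$. Lemmas A.4(a) and B.2, applied to continuations, therefore give for every $S\ge T$
$$-\mathbb E\int_{(S,\infty)}m_t\,dK^R_t\le H\,\mathbb E[m_SK^R_S],\qquad \int_T^\infty\mathbb E[m_tK^R_t]\,dt\le C_T.\tag{B.8}$$
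Here and below the constants do not depend on $R$. By (B.7) and (B.8),
$$1\le\mathcal Y(K^R)\le\mathbb E\Big[\sup_{t\le T}m_t;\ K_T<1/R\Big]+H\,\mathbb Em_T.$$
Let $R\to\infty$ and use the Cauchy–Schwarz inequality to obtain (B.5).

By (B.8) there is a deterministic $S\in[T,T+C_T+1]$ with $\mathbb E[m_SK^R_S]\le1$. Let $K'=K^R1_{[0,S)}$. Then (B.7) and (B.8) yield
$$\mathcal Y(K')\ge\mathcal Y(K^R)-H\ge\mathcal C(K')/p-H.$$
Take $\tilde p=p'$ in Lemma B.1. Under the original measure,
$$\mathbb E\Xi\ge p'\mathcal Y(K')-\mathcal C(K')-pH-\bar g\ge\Big(\frac{p'}p-1\Big)\mathcal C(K')-p'H-2\bar g.$$

It remains to compare $\mathbb E\Xi$ with $\mathbb E^\nu\Xi$. Since $|\nu|\le CzM$, the relative entropy of $\mathbb P$ with respect to $\mathbb P^\nu$ is at most $C_Tz^2$. By Pinsker's inequality, their total variation distance is at most $C_Tz$.

Furthermore $|\Xi|\le C_T\sup_{t\le S}M_t$. Under both measures $M$ is the growth factor of a strategy, so both second moments of $\Xi$ are at most $C_T$. The Cauchy–Schwarz inequality gives $|\mathbb E\Xi-\mathbb E^\nu\Xi|\le C_T\sqrt z$.

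The left side of (B.1) is at most $G(p')$. Since $p'>p$, we conclude that $\mathcal C(K')\le C_0+C_T\sqrt z$. Finally,
$$\mathcal C(K')\ge\mathbb E\int_0^Tc_tm_t\min(1,RK_t)\,dt,$$
and letting $R\to\infty$ proves (B.6). ∎

*Proof of Theorem 2.3(b).* With $\kappa$ from (B.4), choose $n$ such that $n\kappa/(2H)>C_0+2$. Put $T=nL$, and choose $z_0>0$ so that the last term of (B.6) is at most $1$ for $z\le z_0$.

Suppose that $z\le z_0$ and $\mathbb P(\tau\le T)\le\varepsilon$. If $\varepsilon$ is small enough in terms of $T$, then (B.5) gives $\mathbb Em_{jL}\ge1/(2H)$ for $0\le j<n$. By (B.4) and (B.6),
$$\frac{n\kappa}{2H}\le\mathbb E\int_0^Tc_tm_t\,dt\le C_0+1+C_T\sqrt\varepsilon.$$
This is false for small $\varepsilon$. Hence there is $\varepsilon>0$ such that $\mathbb P(\tau\le T)>\varepsilon$ for every optimal strategy with $z\le z_0$.

For an arbitrary initial state, Lemma A.2 and (A.1) give $N_{t+1}\le U_0e^{\bar F+B^0_{t+1}-B^0_t}$. So $\mathbb P(N_{t+1}\le z_0\mid\mathcal F_t)\ge\varepsilon'$ for a fixed $\varepsilon'>0$. Continuations are optimal, and therefore
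$$\mathbb P(\tau\le t+1+T\mid\mathcal F_t)\ge\varepsilon\varepsilon'.$$
Iterating gives the exponential bound. ∎

## Appendix C. Finiteness of the Critical Price

Let $u(z)=\sup_xD_p(x,z)-pz$. This function is nonnegative, and it is bounded by (A.3). For an optimal strategy for $W_p(x,z)$ and a stopping time $\theta\le T$, (A.4) and (A.5) give
$$D_p(x,z)\le C_Tz+\mathbb E\big[e^{-\delta\theta}D_p(X_\theta,N_\theta)\big].\tag{C.1}$$

**Lemma C.1.** *Suppose there are $T,z_0,A>0$ such that, for all $x\in Q$ and $z\le z_0$, some optimal strategy for $W_p(x,z)$ and some event $\Omega_0$ satisfy*
$$D_p(x,z)\le Az+e^{-\delta T}\,\mathbb E[u(N_T);\Omega_0],\qquad \mathbb E[m_T;\Omega_0]\le\tfrac12.$$
*Then $G(p)<\infty$.*

*Proof.* Choose $A'\ge2A$ with $A'z_0\ge\sup u$, and let $\Delta=\sup_{z\ge0}(u(z)-A'z)\in[0,\infty)$. For $z\le z_0$, the bound $N_T\le zM_T$ gives
$$u(z)\le Az+\tfrac12A'z+e^{-\delta T}\Delta.$$
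For $z>z_0$ we have $u(z)\le A'z$. Thus $\Delta\le e^{-\delta T}\Delta$, and so $\Delta=0$. ∎

Since $W_p\ge v$, Lemma A.1 shows that every limit of optimal strategies with $z\to0$ is optimal for $v$.

*Proof of Proposition 2.5.* Suppose $\Lambda<\delta$. Choose $T$ such that $\mathbb Em_T\le1/4$ for all optimal strategies for $v$. By the preceding observation and uniform integrability, $\mathbb Em_T\le1/2$ for all optimal strategies with small $z$. Now (C.1) and Lemma C.1, with $\Omega_0$ the whole space, give $G(p)<\infty$ for every $p$.

For the second assertion, suppose $G(p)<\infty$. Take an optimal strategy for $v(x)$, with growth factor $M$. Add a focal population of size $z$ and hold the residents on their paths by compensation. Without harvesting,
$$N_t=\frac{zM_t}{1+a_0z\int_0^tM_s\,ds}.$$
Harvest all of it at time $T$, divide the gain by $z$, and let $z\to0$. This gives
$$G(p)\ge p\,\mathbb Em_T-\bar c\int_0^T\mathbb Em_t\,dt.$$
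By Gronwall's inequality, $\mathbb Em_T\le(G(p)/p)e^{\bar cT/p}$. Hence $\Lambda-\delta\le\bar c/p$, which proves the claim. ∎

## Appendix D. One Logistic Resident

Assume (2.2), and let $\mathcal L\phi=\frac12\sigma^2x^2\phi''+x(r-bx)\phi'$. Two-barrier solutions of the following kind are classical; see [SLG]. We include a proof for the logistic drift.

**Lemma D.1.** *There are $0<\alpha<\beta<(r-\delta)/b$ with the following properties. The function $v$ is concave and $C^2$, with $v'=g_1$ on $[0,\alpha]$, $f_1<v'<g_1$ on $(\alpha,\beta)$, and $v'=f_1$ on $[\beta,U]$. The function $(\mathcal L-\delta)v$ vanishes on $[\alpha,\beta]$ and is negative elsewhere. The function $xv'(x)$ is increasing. The only optimal strategy moves at once to the nearest point of $[\alpha,\beta]$ and then reflects at the endpoints.*

*Proof.* Put $\bar x=(r-\delta)/(2b)$ and $j(x)=x^{2+2r/\sigma^2}e^{-2bx/\sigma^2}$. For $\alpha\in(0,\bar x)$, solve
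$$(jw')'=\frac{4bj}{\sigma^2x^2}(x-\bar x)w,\qquad w(\alpha)=g_1,\quad w'(\alpha)=0.$$
Define $\tilde v$ by $\delta\tilde v=\frac12\sigma^2x^2w'+x(r-bx)w$. Differentiation gives $\tilde v'=w$, so $\mathcal L\tilde v=\delta\tilde v$.

The function $q=xw$ satisfies $\mathcal Lq=(\delta+bx)q$, with $q(\alpha)>0$ and $q'(\alpha)>0$. Hence $q$ is increasing and $w>0$. It follows that $jw'$ is negative on $(\alpha,\bar x]$ and strictly increasing afterwards. Next,
$$\delta(\tilde v-xw)=\tfrac12\sigma^2x^2w'+bx(2\bar x-x)w.$$
The left side is positive at $\alpha$ and increases while $w'<0$. So $w'$ has a first zero $\beta\in(\bar x,2\bar x)$. This zero is simple, and thus $w(\beta)$ depends continuously on $\alpha$.

As $\alpha\uparrow\bar x$, we have $\sup_{[\alpha,\beta]}|jw'|=|jw'|(\bar x)\to0$, so $w(\beta)\to g_1$. On the other hand, if $w(\beta)\ge f_1$, integrating the equation gives $w'\le-\kappa/x$ on $[2\alpha,\bar x/2]$, with $\kappa$ independent of $\alpha$. This is impossible for small $\alpha$. Hence some $\alpha$ gives $w(\beta)=f_1$.

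Extend $\tilde v$ affinely outside $[\alpha,\beta]$. There $(\mathcal L-\delta)\tilde v$ has derivative $2b(\bar x-x)\tilde v'$, and is therefore negative. Itô's formula shows that $J\le\tilde v(x)$, with equality exactly for the stated strategy. ∎

Now reflect the resident in $[\alpha,\beta]$ in the presence of an unseeded focal population. Itô's formula for $v(X)$ and (A.4) give, for any focal harvest and any bounded stopping time $\theta$,
$$D_p(x,z)\ge\mathbb E\Big[e^{-\delta\theta}D_p(X_\theta,N_\theta)+\int_{[0,\theta]}e^{-\delta t}\big(p\,dY^0_t-c_\circ(X_t)N_t\,dt\big)\Big].\tag{D.1}$$

*Proof of Theorem 2.6.* For small $p$,
$$(\mathcal L-\delta)v(x)+z\big[p(F_0(x)-\delta-a_0z)-a_1xv'(x)\big]\le0\qquad\text{on }Q\times[0,\infty).$$
Indeed, for $x\ge\alpha/2$ the bracket is negative. For $x<\alpha/2$ the first term is at most $-\kappa$ and the second is at most $Cp$. Itô's formula then gives $W_p\le v+pz$, so $p^*>0$.

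The case $p<p^*$ is Theorem 2.3(b). From now on let $p>p^*$, so that $G(p)=\infty$.

*Step 1: $D_p/z$ is unbounded on $[\alpha,\beta]\times(0,\infty)$.* Suppose not. For an optimal strategy let $\theta=1\wedge\inf\{t:X_t\in[\alpha,\beta]\}$ and $\Omega_0=\{\theta=1\}$. Then (C.1) gives the first hypothesis of Lemma C.1 with $T=1$.

As $z\to0$, every limit of optimal strategies is the reflected diffusion of Lemma D.1, which lies in $(\alpha,\beta)$ for almost every $t$. Hence $\mathbb P(\Omega_0)\to0$ uniformly in $x$, and the second hypothesis holds for small $z$. This contradicts $G(p)=\infty$.

So there are $y_n\in[\alpha,\beta]$ and $z_n>0$ with $D_p(y_n,z_n)/z_n\to\infty$. Since $u$ is bounded, $z_n\to0$.

*Step 2: uniformity in $x$.* Use (D.1) without focal harvesting. While $N\le1$, the drift of $\log X$ is bounded by a constant $C_1$. Fix $\lambda>\log(\beta/\alpha)+C_1$. For large $\lambda'$, the event
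$$\Omega_1=\Big\{B^1_{1/2}\ge\lambda,\quad B^1_1-B^1_{1/2}\le-\lambda,\quad \sup_{t\le1}|B^0_t|\le\lambda'\Big\}$$
has positive probability. For small $z$, on $\Omega_1$ we have $\kappa z\le N\le1$ throughout $[0,1]$, and $X$ visits both $\beta$ and $\alpha$. Stop at time $1$ or when $X$ first hits $y_n$. Since $D_p$ is nonnegative and nondecreasing in $z$,
$$D_p(x,z)\ge e^{-\delta}\,\mathbb P(\Omega_1)\,D_p(y_n,\kappa z)-Cz.$$
With $\eta_n=z_n/\kappa\to0$, we obtain
$$\inf_{x\in Q}D_p(x,\eta_n)/\eta_n\to\infty.\tag{D.2}$$
Seeding the amount $\eta_n$, for large $n$, proves the last assertion of the theorem.

*Step 3: no extermination.* Suppose that an optimal strategy with $z>0$ has $\mathbb P(\tau\le T)>0$. Let $\bar N\ge N$ solve the focal equation from $z$ without harvesting, along the same resident path. There is $\varepsilon>0$ such that $\Omega_2=\{\tau\le T,\ \bar N_T\ge\varepsilon\}$ has positive probability.

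Let $\lambda_n=\eta_n/\varepsilon$ and $N'=(1-\lambda_n)N+\lambda_n\bar N$. The focal drift is concave in the focal density, so $N'$ is attainable with a harvest of at least $(1-\lambda_n)dY^0$. With compensation, the expected income up to time $T$ falls by $O(\eta_n)$.

At time $T$, the difference $W_p(X_T,N'_T)-W_p(X_T,N_T)$ is nonnegative. On $\Omega_2$ it is at least $D_p(X_T,\eta_n)$. By (D.2), this contradicts (A.4) for large $n$. ∎

*Proof of Theorem 2.7.* Let $X^*$ be the optimal process for $v$, with cumulative harvest $Y^*$ and discounted growth factor $m^*$. Let $\phi>0$ be the principal Neumann eigenfunction of $\mathcal A$, with eigenvalue $\lambda$. Then $e^{-\lambda t}m^*_t\phi(X^*_t)$ is a martingale, so $\lambda=\Lambda-\delta$.

Now assume that $F_0$ is nonincreasing and $\lambda>0$. With $\omega=\frac12\sigma^2x^2\varrho$, we have
$$\varrho\,\mathcal A\psi=(\omega\psi')'+(F_0-\delta)\varrho\psi.$$
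We claim that $\varphi'(\xi)<0$. This is clear if $\varphi(\xi)=0$. Otherwise $\xi=\beta$, and integration by parts gives $-(\omega\phi\varphi')(\beta)=\lambda\int_\alpha^\beta\phi\varphi\varrho\,dx>0$. The denominator in (2.3) equals $-(\omega\varphi')(\xi)$ and is therefore positive. Put $\mu_p=p(F_0-\delta)-c_\circ$.

*The upper bound.* Start $X^*$ at $x\in[\alpha,\xi)$. If $\varphi(\xi)=0$, let $K_t$ be the indicator that $X^*$ has not reached $\xi$ by time $t$. Otherwise let $K_t=\exp\big(Y^*_t\varphi'(\beta)/\varphi(\beta)\big)$. In both cases $K$ is a survival process.

The semigroup $P_t\psi(x)=\mathbb E[m^*_tK_t\psi(X^*_t)]$ is generated by $\mathcal A$, with a Neumann condition at $\alpha$ and with the Dirichlet or Robin condition that $\varphi$ satisfies at $\xi$. It is symmetric in $L^2([\alpha,\xi],\varrho\,dx)$, and $P_t\varphi=\varphi$.

Use this same $K$ in (D.1), with $\theta=T$. By $D_p\ge pz$ and Itô's formula for $e^{-\delta t}N_t$,
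$$D_p(x,z)\ge pz+\mathbb E\int_0^Te^{-\delta t}N_t\big(\mu_p(X_t)-pa_0N_t\big)dt.$$
As $z\to0$, the pair $(X,e^{-\delta t}N/z)$ converges pathwise to $(X^*,m^*K)$, by the Lipschitz property of the Skorokhod map in logarithmic coordinates. Dominated convergence, using (A.1), gives $G(p)\ge p+\int_0^TP_t\mu_p(x)\,dt$. Integrating against $\varphi\varrho$, we find
$$G(p)\int_\alpha^\xi\varphi\varrho\,dx\ge T\int_\alpha^\xi\mu_p\varphi\varrho\,dx.$$
For $p>p_\circ$ the last integral is positive. As $T$ is arbitrary, $G(p)=\infty$, and so $p^*\le p_\circ$.

*Equality.* The function $\mu=\mu_{p_\circ}$ is decreasing, and $\int_\alpha^\xi\mu\varphi\varrho\,dx=0$. Hence $\mu\le0$ on $[\xi,\beta]$, and $\int_x^\xi\mu\varphi\varrho\le0$ for $x\in[\alpha,\xi]$.

Solve $\mathcal A\chi=-\mu$ on $[\alpha,\xi]$ with $\chi(\xi)=\chi'(\xi)=0$, and set $\chi=0$ on $[\xi,\beta]$. Then
$$\omega(\chi'\varphi-\chi\varphi')(x)=\int_x^\xi\mu\varphi\varrho\le0,\qquad x\in[\alpha,\xi].$$
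At $x=\alpha$ this gives $\chi'(\alpha)=0$. It also shows that $\chi/\varphi$ is nonincreasing. This ratio tends to $0$ at $\xi$, so $\chi\ge0$. Thus $\Pi=p_\circ+\chi$ is $C^1$ and piecewise $C^2$, with
$$\Pi\ge p_\circ,\qquad \mathcal A\Pi\le c_\circ,\qquad \Pi'(\alpha)=\Pi'(\beta)=0.$$

Let $\gamma$ be the Lipschitz constant of $F_0$. Neither $v$ nor $\Pi$ depends on $a_0$, so for large $a_0$
$$4a_0b\,v'\,\Pi\ge(a_1v'+\gamma\Pi)^2\qquad\text{on }[\alpha,\beta].\tag{D.3}$$
We show that (D.3) implies $G(p_\circ)<\infty$, by the tangent-plane argument behind the sufficient maximum principle [B].

Take any strategy for $W_{p_\circ}(x,z)$. Drive $X^*$ by the same Brownian motion, starting from the point of $[\alpha,\beta]$ nearest to $x$. Define
$$\Phi(y,x,z)=v(y)+v'(y)(x-y)+\Pi(y)z,$$
which is nonnegative by the concavity of $v$. At the state $(X^*,X,N)=(y,x,z)$, the drift of $\Phi(X^*,X,N)$ minus $\delta\Phi$ equals
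$$-bv'(y)(x-y)^2-a_1v'(y)xz+z\big[\mathcal A\Pi(y)+(F_0(x)-F_0(y)-a_0z)\Pi(y)\big].$$
Since $\mathcal A\Pi(y)\le a_1yv'(y)$, this is at most
$$-bv'(y)(x-y)^2+\big(a_1v'(y)+\gamma\Pi(y)\big)|x-y|z-a_0\Pi(y)z^2,$$
which is nonpositive by (D.3).

The reflection of $X^*$ contributes nothing, because $\partial_y\Phi=0$ at $y=\alpha,\beta$. Also $f_1\le\partial_x\Phi\le g_1$ and $\partial_z\Phi\ge p_\circ$. Hence $I_t+e^{-\delta t}\Phi(X^*_t,X_t,N_t)$ is a local supermartingale, and it is bounded below by an integrable random variable. Since $v$ is affine outside $[\alpha,\beta]$, we obtain
$$J\le\Phi(X^*_0,x,z)=v(x)+\Pi(X^*_0)z.$$
Therefore $G(p_\circ)\le\max\Pi<\infty$, and $p^*=p_\circ$. ∎
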